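# Polynomial-Time 1-Norm Rule Ensemble Learning with Queries for Independent and Weakly Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule ensemble learning seeks a linear combination of conjunctive rules with low risk and small weighted 1-norm. We show that this problem, taken over all conjunctions, can be solved to additive accuracy $\epsilon$ in time polynomial in the input size, the norm bound and $1/\epsilon$, without exceeding the norm bound. We assume that labels can be queried, that the features are independent or follow a known weakly dependent Markov random field, and that the conditions available on each feature satisfy a summability bound. The labels are arbitrary.

The main technical contribution is a counting theorem. Call a rule irreducible if deleting conditions never increases its absolute correlation per unit cost. Under the same assumptions on the features, only $\mathrm{poly}(1/\epsilon)$ irreducible rules score at least $\epsilon$, whatever the dimension. An active set algorithm based on fractional covers lists them all. For squared and logistic loss on independent binary features with randomly perturbed means, ordinary examples replace the queries. Finding the best rule becomes W[1]-hard if the sign of its correlation is prescribed, or if the features are arbitrarily dependent.

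## 1. Introduction

A rule ensemble predicts with a weighted sum of conjunctions. A standard way to keep it readable is to bound the 1-norm of the weights, possibly charging more for long rules. There are exponentially many rules, so practical learners optimize over a heuristic pool (Friedman & Popescu, 2008), or find each new rule by branch and bound with no polynomial guarantee (Boley et al., 2021).

Jawanpuria, Nath and Ramakrishnan (2011) set out to search the whole conjunction lattice both optimally and efficiently. Building on hierarchical kernel learning (Bach, 2009), they used the regularizer $\sum_v d_v\|\mathbf f_{D(v)}\|_\rho$, where $D(v)$ is the set of rules extending $v$ and $\rho\in(1,2]$. Their running time is polynomial in the size of the final active set, for which they give no prior bound. Their ensembles shrink as $\rho$ approaches 1, but they exclude $\rho=1$ because they see no prospect of a polynomial-time algorithm. For $d_v=a^{|v|}$, the excluded regularizer is the weighted 1-norm $\sum_v(1+a)^{|v|}|f_v|$.

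We give a polynomial-time algorithm for this case when labels can be queried and the features are independent or weakly dependent. Sampling features independently and querying a trained model is also a classical setting for rule extraction (Craven & Shavlik, 1996). We need one further assumption, called (K) below. It holds, for example, for every fixed $a>0$ when each feature has a bounded number of basic propositions, and for $a=0$ on uniform bits.

Earlier polynomial-time query algorithms match the risk of the best ensemble but not its norm. On uniform bits, Kushilevitz & Mansour (1993) find all large Fourier coefficients, and Gopalan et al. (2008) use this to compete with every function of small Fourier 1-norm. Later work treats smoothed distributions (Kalai et al., 2009), tree-structured distributions (Heidari & Khardon, 2025) and DNF formulas (Gheorghiu, 2026). The Fourier methods produce combinations of parities. A parity of $d$ bits has norm $2^d$ as a rule ensemble, so converting back to rules can lose a polynomial factor.

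Staying inside the given class has been more expensive. For norm bound $B$, trying all short rules on the influential features takes $(B/\epsilon)^{O(\log(B/\epsilon))}$ steps. For the related problem of returning a decision tree, Blanc et al. (2021) obtain a log-logarithmic exponent. To our knowledge, no polynomial bound was known for the optimal rule ensemble, or for the single rule of largest absolute correlation, even on uniform bits.

The difficulty is that a rule collects correlation from every subset of its features, so the large Fourier coefficients do not identify it. We show that they *fractionally cover* any rule that cannot be improved by shortening it, and that only polynomially many sets can be covered in this way. The first step is a weighted degree bound in the spirit of Nisan & Szegedy (1994), proved by the classical Bernstein comparison argument. The second is an entropy bound related to those of Friedgut & Kahn (1998) and Grohe & Marx (2006).

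Section 2 states the problem, and Section 3 proves the covering theorem. Section 4 solves the problem for independent features, and Section 5 for weakly dependent ones. Section 6 removes the queries in a smoothed model. Section 7 gives the hardness results, and Section 8 concludes.

## 2. Rule Ensemble Learning

Let $(\mathbf x,y)$ be a random example whose features $x_i$, $i\in[n]$, take values in finite sets $X_i$. Feature $i$ has a list $\mathcal P_i$ of *conditions*. Each condition is a nonempty set $P\subseteq X_i$ with a cost $\omega(P)\ge1$.

A *rule* $v$ consists of a support $T(v)\subseteq[n]$ and a condition $P_i\in\mathcal P_i$ for each $i\in T(v)$. The empty rule is allowed. We write

$$\phi_v(\mathbf x)=\prod_{i\in T(v)}\mathbf 1[x_i\in P_i],\qquad \omega_v=\prod_{i\in T(v)}\omega(P_i),\qquad \Pr(v)=\mathbb E\,\phi_v .$$

For $U\subseteq T(v)$, the rule $v|_U$ keeps only the conditions on $U$. An ensemble is a function $f=\sum_v f_v\phi_v$. Given a convex loss $\ell$ and a bound $B>0$, the problem is

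$$\min_f\ J(f)=\mathbb E\,\ell(y,f(\mathbf x))\qquad\text{s.t.}\qquad \Omega(f)=\sum_v\omega_v|f_v|\le B. \tag{1}$$

To obtain the $\rho=1$ regularizer above, let $\mathcal P_i$ consist of the satisfiable conjunctions of basic propositions on feature $i$, with a cost factor $1+a$ per proposition.

**Assumption (K).** There are a constant $b\ge1$ and known numbers $\kappa(P)$ such that, for all $i$, all $P\in\mathcal P_i$ and all values $\mathbf x_{-i}$ of the other features,

$$\Pr(x_i\in P\mid \mathbf x_{-i})\le\kappa(P)\,\omega(P),\qquad\qquad \sum_{P\in\mathcal P_i}\kappa(P)^b\le\tfrac12 .$$

Each of the following implies (K):

- There are boundedly many conditions per feature, each of cost at least $1+a$ for a fixed $a>0$.
- There are boundedly many conditions per feature, with conditional probabilities bounded away from 1. This allows the plain 1-norm, $\omega\equiv1$.
- There are arbitrarily many conditions, and $\omega(P)=2^{(1+\mathrm{len}(P))/b}$ for a prefix code on $\mathcal P_i$. This follows from Kraft's inequality.

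The learner can draw examples. A *query* at a chosen $\mathbf x$ returns a fresh label from the law of $y$ given $\mathbf x$. We write $N\ge n$ for the input size and count arithmetic and random draws at unit cost. The degrees of our polynomials depend on the constants in the assumptions.

Some notation is needed for the search for a single rule. Fix a function $g$ of $\mathbf x$ with $|g|\le1$, which will later be a gradient of the risk. Define

$$s(v)=\frac{|\mathbb E[g\,\phi_v]|}{\omega_v},\qquad \mu(v)=\mathbb E[g\mid\phi_v=1].$$

A rule is *irreducible* if $s(v|_U)\le s(v)$ for all $U\subseteq T(v)$. It is *$\epsilon$-essential* if, in addition, $s(v)\ge\epsilon$. Every maximizer of $s$ is irreducible. Throughout, $\epsilon\in(0,\frac12]$ and

$$\kappa=2^{-1/b},\qquad \kappa_v=\prod_{i\in T(v)}\kappa(P_i),\qquad k=\lfloor b\log_2(1/\epsilon)\rfloor,\qquad \eta=\frac{\epsilon^2}{8b}.$$

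By (K), $s(v)\le\kappa_v\le\kappa^{|T(v)|}$. Hence an $\epsilon$-essential rule satisfies

$$\kappa_v\ge\epsilon,\qquad |T(v)|\le k,\qquad \Pr(v)\ge\epsilon,\qquad |\mu(v)|\ge\epsilon. \tag{2}$$

A *hull* is a nonempty family of sets closed under taking subsets. We write $w(S)=\sum_{i\in S}w_i$ and $u^S=\prod_{i\in S}u_i$, and $\mathbf 1_U$ is the indicator vector of $U$.

## 3. Rule Selection using Fractional Covers

Deleting a condition makes a rule fire more often or cost less. For an irreducible rule, the conditional mean must therefore fall geometrically as conditions are deleted. Our first lemma shows that such decay forces high degree under every weighting of the variables.

**Lemma 1.** *Let $Q(u)=\sum_{S\subseteq T}q_Su^S$ be a real polynomial with $Q(\mathbf 1_T)\ne0$. Suppose that, for some $\lambda\in(0,1)$,*

$$|Q(\mathbf 1_U)|\le\lambda^{|T\setminus U|}\,|Q(\mathbf 1_T)|\qquad\text{for all }U\subseteq T.$$

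*Then for every $w\in\mathbb R_{\ge0}^T$ there is a set $S$ with $q_S\ne0$ and $w(S)\ge(1-\sqrt\lambda)\,w(T)$.*

*Proof.* Normalize $Q(\mathbf 1_T)=1$. By continuity and scaling we may assume that the $w_i$ are positive integers. Let $d=\max\{w(S):q_S\neq0\}$.

For $u\in[0,1]^T$, the value $Q(u)$ is the mean of $Q(\mathbf 1_U)$ when $U$ contains each $i$ independently with probability $u_i$. Thus

$$|Q(u)|\le\prod_{i\in T}\big(u_i+\lambda(1-u_i)\big). \tag{3}$$

For complex $z$ put

$$u_i(z)=\frac{2+z^{w_i}+z^{-w_i}}4,\qquad h(z)=\frac{(1+\sqrt\lambda)+(1-\sqrt\lambda)z}{2},$$

$$F(z)=z^d\,Q(u(z)),\qquad H(z)=\prod_{i\in T}h(z^{w_i})^2 .$$

Both $F$ and $H$ are polynomials, and $H$ has no zero in the closed unit disc. On the unit circle, $u_i(z)\in[0,1]$ and $|h(z^{w_i})|^2=u_i(z)+\lambda(1-u_i(z))$. So (3) gives $|F|\le|H|$ there.

The maximum principle applied to $F/H$ now gives $F(z)\le H(z)$ for real $z\in[0,1]$. Since $F(1)=H(1)=1$, it follows that $F'(1)\ge H'(1)$. Finally, $u_i'(1)=0$ gives $F'(1)=d$, while $H'(1)=(1-\sqrt\lambda)\,w(T)$. □

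For a hull $\mathcal H$ and $r\ge1$, let $\mathcal H^{(r)}$ be the family of sets $T$ with the following property: for every $w\in\mathbb R^T_{\ge0}$, some $S\in\mathcal H$ with $S\subseteq T$ has $w(S)\ge w(T)/r$. Equivalently,

$$\sup\big\{w(T):\ w\ge0,\ \ w(S)\le1\ \text{ for all }S\in\mathcal H,\ S\subseteq T\big\}\le r. \tag{4}$$

By linear programming duality, this says that $T$ has a fractional cover by members of $\mathcal H$ of total weight at most $r$. The family $\mathcal H^{(r)}$ is itself a hull: given weights on $T'\subseteq T$, extend them by zero and replace the resulting $S$ by $S\cap T'$.

Rounding a fractional cover loses a factor $\log|T|$, which would give a superpolynomial count. An entropy argument avoids this loss.

**Lemma 2.** *For every hull $\mathcal H$ on $[n]$ and every $r\ge 1$, we have $|\mathcal H^{(r)}|\le|\mathcal H|^{2r}$.*

*Proof.* Draw $T$ uniformly from $\mathcal H^{(r)}$, and let $p_i=\Pr(i\in T\mid T\cap[i-1])$. Deleting $i$ maps the members containing $i$ injectively to members without it, and preserves $T\cap[i-1]$. Hence $p_i\le\frac12$.

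On $[0,\frac12]$ we have $(1-p)\ln\frac1{1-p}\le p\ln\frac1p$, because the right side minus the left is concave and vanishes at both endpoints. Put $w_i=\ln(1/p_i)$ for $i\in T$. The chain rule for entropy gives

$$\ln|\mathcal H^{(r)}|\le2\sum_i\mathbb E\big[p_i\ln(1/p_i)\big]=2\,\mathbb E\,w(T).$$

For a fixed set $S$, let $Z_S=\prod_{i\in S}\mathbf 1[i\in T]/p_i$, with $0/0=0$. Each factor has conditional mean at most 1 given the earlier coordinates, so $\mathbb EZ_S\le1$. If $S\subseteq T$, then $Z_S=e^{w(S)}$. By the definition of $\mathcal H^{(r)}$, every outcome therefore satisfies

$$e^{w(T)/r}\le\sum_{S\in\mathcal H}Z_S .$$

Jensen's inequality yields $\mathbb E\,w(T)\le r\ln|\mathcal H|$. □

Call a hull $\mathcal H$ *adequate* for $g$ and $\epsilon$ if the following holds. For every rule $v$ with $|T(v)|\le k$ and $\Pr(v)\ge\epsilon$, there is a polynomial $Q(u)=\sum_{S\in\mathcal H,\,S\subseteq T(v)}q_Su^S$ with

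$$|Q(\mathbf 1_U)-\mu(v|_U)|\le\eta\qquad\text{for all }U\subseteq T(v). \tag{5}$$

Informally, $\mathcal H$ contains all the interactions of $g$ that matter. Given such a hull, the following algorithm finds the essential rules.

> **Algorithm 1** Fractional Cover Active Set Algorithm
>
> **Input:** a hull $\mathcal H$, the numbers $\kappa(P)$ and $b$, and a tolerance $\epsilon$.
>
> 1. Set $\mathcal W=\{\emptyset\}$.
> 2. While some untested nonempty set $T$ has all its proper subsets in $\mathcal W$, test it: add $T$ to $\mathcal W$ if (4) holds with $r=8b$.
>
> **Output:** all rules $v$ with $T(v)\in\mathcal W$ and $\kappa_v\ge\epsilon$.

**Theorem 1.** *Assume (K), and let $\mathcal H$ be adequate for $g$ and $\epsilon$. Algorithm 1 outputs at most $\epsilon^{-b}|\mathcal H|^{16b}$ rules, in time polynomial in this bound and $N$. Its output includes every $\epsilon$-essential rule.*

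*Proof.* Let $v$ be $\epsilon$-essential with support $T$. Take $U\subsetneq T$ and put $j=|T\setminus U|$. Adding the missing conditions one at a time and using (K) gives

$$\frac{\Pr(v)}{\omega_v}\le\kappa^j\,\frac{\Pr(v|_U)}{\omega_{v|_U}} .$$

Together with $s(v|_U)\le s(v)$, this implies $|\mu(v|_U)|\le\kappa^j|\mu(v)|$.

Let $Q$ be as in (5), and put $t=1/(8b)$. By (2), $\kappa^j\ge\epsilon$ and $|\mu(v)|\ge\epsilon$, so $\eta\le t\kappa^j|\mu(v)|$. Therefore

$$|Q(\mathbf 1_U)|\le(1+t)\kappa^j|\mu(v)|,\qquad |Q(\mathbf 1_T)|\ge(1-t)|\mu(v)| .$$

For $t\le\frac18$ we have $(1+t)/(1-t)\le2^{4t}=\kappa^{-1/2}$. Since $j\ge1$, Lemma 1 applies with $\lambda=\kappa^{1/2}$. As $1-\sqrt\lambda=1-2^{-1/(4b)}\ge1/(8b)$, we conclude that $T\in\mathcal H^{(8b)}$.

Because $\mathcal H^{(8b)}$ is a hull, the algorithm ends with $\mathcal W=\mathcal H^{(8b)}$, after solving at most $n|\mathcal W|$ linear programs. Hence it outputs $v$. Lemma 2 gives $|\mathcal W|\le|\mathcal H|^{16b}$.

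On a fixed support, (K) gives $\sum_v\kappa_v^b\le1$, so at most $\epsilon^{-b}$ rules have $\kappa_v\ge\epsilon$. We list them by choosing conditions one feature at a time and discarding partial rules whose product falls below $\epsilon$. The same count bounds every stage. □

## 4. The 1-Norm Formulation for Independent Features

We now construct a small adequate hull. On a product space, let $g=\sum_Sg_S$ be the Hoeffding–Efron–Stein decomposition (O'Donnell, 2014, Chapter 8). The component $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The components are orthogonal, and $\|g_S\|_\infty\le2^{|S|}$.

An *oracle* for $g$ returns, at any chosen point, a fresh unbiased estimate of $g$ with values in $[-1,1]$. The next lemma is a standard sieve (Kushilevitz & Mansour, 1993; Bshouty et al., 2005), proved here in the form we need.

**Lemma 3.** *Let $|g|\le1$ on a product of $n$ probability spaces, and let $\tau\in(0,1)$. Given samples and an oracle for $g$, one can compute in time $\mathrm{poly}(n,1/\tau,\log(1/\delta))$, with probability $1-\delta$, a hull $\mathcal H$ with $|\mathcal H|\le3/\tau$ and*

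$$\|g_S\|_2^2<2^{|S|}\tau\qquad\text{for all }S\notin\mathcal H. \tag{6}$$

*Proof.* Consider the sum over descendants $I(U)=\sum_{S\supseteq U}2^{-|S|}\|g_S\|_2^2$. It decreases as $U$ grows, and $\sum_UI(U)=\|g\|_2^2\le1$.

Let $R$ be a uniformly random subset of $[n]$, and obtain $\mathbf x^R$ from $\mathbf x$ by resampling the coordinates in $R$. Given $R$, we have $\mathbb E[g(\mathbf x)g(\mathbf x^R)]=\sum_{S\cap R=\emptyset}\|g_S\|_2^2$. Averaging over $R$ gives

$$I(U)=\mathbb E\big[(-1)^{|R\cap U|}g(\mathbf x)g(\mathbf x^R)\big].$$

So $I(U)$ can be estimated to within $\tau/4$ by sampling. Start from $\{\emptyset\}$, test each set whose proper subsets have all been accepted, and accept it if its estimate is at least $3\tau/4$. If all estimates are accurate, every set with $I(U)\ge\tau$ is accepted, which gives (6). Every accepted nonempty set has $I(U)\ge\tau/2$, so $|\mathcal H|\le1+2/\tau$. There are at most $n|\mathcal H|$ tests. □

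Suppose that $|\psi|\le1$ and that $\psi$ depends only on the coordinates in $U$. Then $\psi$ is orthogonal to $g_S$ unless $S\subseteq U$. By (6) and Cauchy–Schwarz,

$$\Big|\mathbb E\Big[\Big(g-\sum_{S\in\mathcal H}g_S\Big)\psi\Big]\Big|\le\Big(\sum_{S\subseteq U}2^{|S|}\tau\Big)^{1/2}=\big(3^{|U|}\tau\big)^{1/2}. \tag{7}$$

**Theorem 2.** *Assume (K) and independent features. Every $g$ with $|g|\le1$ has at most $(1/\epsilon)^{O(b^2)}$ $\epsilon$-essential rules. Given samples and an oracle for $g$, a list of that size containing all of them can be computed with probability $1-\delta$ in time $\mathrm{poly}(N,1/\epsilon,\log(1/\delta))$.*

*Proof.* Apply Lemma 3 with $\tau=\epsilon^2\eta^23^{-k}$, so that $|\mathcal H|=(1/\epsilon)^{O(b)}$. For a rule $v$ with $|T(v)|\le k$ and $\Pr(v)\ge\epsilon$, define

$$Q(u)=\sum_{S\in\mathcal H,\ S\subseteq T(v)}\mathbb E[g_S\mid\phi_v=1]\;u^S .$$

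By independence, $\mathbb E[g_S\mid\phi_v=1]=\mathbb E[g_S\mid\phi_{v|_U}=1]$ whenever $S\subseteq U$. Apply (7) to $\psi=\phi_{v|_U}$ and divide by $\Pr(v|_U)\ge\epsilon$. This gives (5), so $\mathcal H$ is adequate and Theorem 1 applies. □

The list lets us optimize linear functions over the whole ball $\Omega(f)\le B$. That is all the conditional gradient method needs, and we follow its usual analysis (Jaggi, 2013).

**Theorem 3.** *Assume (K), independent features and query access. Let $\ell(y,\cdot)$ be convex and 1-Lipschitz, with $\mathbb E|\ell(y,0)|<\infty$. In time $\mathrm{poly}(N,B,1/\epsilon,\log(1/\delta))$ one can compute an ensemble $f$ such that, with probability $1-\delta$,*

$$\Omega(f)\le B\qquad\text{and}\qquad J(f)\le\min_{\Omega(f')\le B}J(f')+\epsilon .$$

*It has at most $\lceil32B^2/\epsilon^2\rceil$ rules, each with $O(b\log(2+B/\epsilon))$ conditions. If the derivative of $\ell(y,\cdot)$ is available and $\beta$-Lipschitz, then $\lceil16\beta B^2/\epsilon\rceil$ rules suffice.*

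*Proof.* Consider first the smooth case. Let $f^*$ be optimal, and put $\epsilon'=\min\{1,\epsilon/(2B)\}$ and $f^0=0$. At step $t$, let

$$g(\mathbf x)=\mathbb E[\ell'(y,f^t(\mathbf x))\mid\mathbf x].$$

Queries provide an oracle for $g$. Apply Theorem 2 with tolerance $\epsilon'/2$. The resulting list contains the empty rule, and it contains a maximizer of $s$ unless $\max s<\epsilon'/2$. Estimate the signed correlation of each listed rule to within $\epsilon'/4$. Choosing the best estimate gives a rule $v$ and a sign $\sigma$ with

$$\sigma\,\mathbb E[g\phi_v]/\omega_v\ \ge\ \max_{v'}s(v')-\epsilon' .$$

Put $\psi=-B\sigma\phi_v/\omega_v$ and $f^{t+1}=(1-\gamma_t)f^t+\gamma_t\psi$, where $\gamma_t=2/(t+2)$. Every iterate has norm at most $B$.

Since $\mathbb E[gf^*]\ge-B\max s$, convexity gives

$$\mathbb E[g\,(\psi-f^t)]\le\mathbb E[g\,(f^*-f^t)]+B\epsilon'\le J(f^*)-J(f^t)+B\epsilon' .$$

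Also $|\psi-f^t|\le2B$. By smoothness, the quantity $e_t=J(f^t)-J(f^*)-B\epsilon'$ satisfies

$$e_{t+1}\le(1-\gamma_t)e_t+2\beta B^2\gamma_t^2 .$$

Induction gives $e_t\le8\beta B^2/(t+2)$ for $t\ge1$. Thus $\lceil16\beta B^2/\epsilon\rceil$ steps suffice, each adding one rule. We divide the failure probability among the steps. The length bound follows from $\kappa_v\ge\epsilon'/2$.

For a general loss, replace $\ell(y,z)$ by its average over $[z-\epsilon,z+\epsilon]$. The new loss is convex and lies between $\ell$ and $\ell+\epsilon/2$. Its derivative is $(\ell(y,z+\epsilon)-\ell(y,z-\epsilon))/(2\epsilon)$, which is bounded by 1 and $(1/\epsilon)$-Lipschitz. Apply the smooth case with accuracy $\epsilon/2$. We also use this route when $\beta>2/\epsilon$. □

Theorem 3 also covers the penalized hinge objective $\frac12\Omega(f)^2+C\,J(f)$ with a free offset. Some optimum has norm at most $\sqrt{2C}$ and an offset of magnitude at most $1+\sqrt{2C}$. A grid search over these two numbers therefore gives additive accuracy $\epsilon$ at an extra cost of $\mathrm{poly}(C,1/\epsilon)$. Note that only the search space is a hull. Selecting a rule does not force the selection of its ancestors.

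## 5. Weakly Dependent Features

Theorem 1 does not use independence, so it remains only to find an adequate hull. We use a version of the high-noise condition of Häggström & Steif (2000).

**Assumption (M).** The law of $\mathbf x$ is strictly positive. The law of $x_i$ given $\mathbf x_{-i}$ is known, and depends only on the neighbors of $i$ in a known graph of degree at most a constant $\Delta\ge1$. For a constant $\theta<1/\Delta$, all $i$ and all $P\in\mathcal P_i\cup\{X_i\}$,

$$\sum_{z\in P}\ \min_{\mathbf x_{-i}}\ \Pr(x_i=z\mid\mathbf x_{-i},\ x_i\in P)\ \ge\ 1-\theta .$$

For binary features, this says that the neighbors can change $\Pr(x_i=1\mid\mathbf x_{-i})$ by at most $\theta$.

**Theorem 4.** *Theorems 2 and 3 remain true with independence replaced by (M), and with exponents depending only on $b$, $\Delta$ and $\theta$.*

We run the sieve on the independent random inputs of a Gibbs sampler. Chandrasekaran et al. (2026) and Feng et al. (2026) used local samplers in a similar way to transfer low-degree approximations to graphical models.

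*Proof.* It suffices to compute an adequate hull of size $\mathrm{poly}(1/\epsilon)$.

*Clusters.* Consider the Gibbs sampler that updates the features in repeated sweeps, in a fixed order. Each update has an independent *seed*, consisting of a uniform real and a coin that is *open* with probability $\theta$. By (M), we can implement a closed update so that its new value depends only on its seed. An open update also reads the current values of the neighbors.

Call the updates and the initial values *nodes*. The parents of an open update are the nodes holding the values it reads, and other nodes have no parents. The *cluster* of a set of nodes consists of those nodes and all their ancestors. It depends only on the coins.

Explore the cluster of $m$ nodes one coin at a time. If it has more than $L$ nodes, then more than $(L-m)/\Delta$ of the first $L$ explored nodes are open. Since $\theta\Delta<1$, Hoeffding's inequality gives constants $c_0,C_0>0$ such that

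$$\Pr(|\text{cluster}|>L)\le e^{-c_0L}\qquad\text{whenever }L\ge C_0m. \tag{8}$$

The exploration also shows that a given set of nodes has at most $2^L$ possible clusters of size at most $L$. After $L$ sweeps, such a cluster grown from the last sweep contains no initial value, since each parent lies in the same or the preceding sweep.

An *$L$-enlargement* of $A\subseteq[n]$ is a set $W\supseteq A$ with $|W|\le L$, all of whose connected components meet $A$. The set $A$ has at most $2^{\Delta L}$ of them. They can be listed by searching outward from $A$ and recording which neighbors of each visited feature lie in $W$. The features of a cluster of size at most $L$ form an $L$-enlargement of its starting features. An enlargement of an enlargement of $A$ is again an enlargement of $A$.

*Step 1: sieving the seeds.* Start from a random example and run $L_1\ge C_0k$ sweeps with seeds $\xi$. The final state $\mathbf X$ has the law of $\mathbf x$. Let $G(\xi)=\mathbb E[g(\mathbf X)\mid\xi]$. Running the sampler from a fresh example gives an oracle for $G$. Apply Lemma 3 to $G$ to obtain a hull $\mathcal H_0$ of sets of seeds. Put $M=|\mathcal H_0|$ and $\tilde G=\sum_{S\in\mathcal H_0}G_S$, so that $\|\tilde G\|_2\le1$.

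Fix a rule $v$ with $|T(v)|\le k$ and $\Pr(v)\ge\epsilon$, and fix $U\subseteq T(v)$. Consider the cluster of the last updates of the features in $U$. For each possible cluster $K$ with $|K|\le L_1$, the product $\phi_{v|_U}(\mathbf X)\,\mathbf 1[\text{cluster}=K]$ is a function of the seeds in $K$. Apply (7) to each of these functions, and apply Cauchy–Schwarz and (8) to the remaining event. This gives

$$\big|\mathbb E[(g(\mathbf X)-\tilde G(\xi))\,\phi_{v|_U}(\mathbf X)]\big|\le2^{L_1}(3^{L_1}\tau)^{1/2}+2e^{-c_0L_1/2}.$$

Choose $L_1=O(\log(1/\epsilon))$ and then $\tau=\epsilon^{O(1)}$ so that the right side is at most $\epsilon\eta/3$. With $\bar g(\mathbf x)=\mathbb E[\tilde G\mid\mathbf X=\mathbf x]$, we obtain

$$\big|\mu(v|_U)-\mathbb E[\bar g\mid\phi_{v|_U}=1]\big|\le\eta/3. \tag{9}$$

Here $M=\mathrm{poly}(1/\epsilon)$. Since $\mathcal H_0$ is a hull, each of its members satisfies $\|G_S\|_\infty\le2^{|S|}\le M$.

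*Step 2: returning to the features.* For $S\in\mathcal H_0$, let $A_S$ consist of the features updated by the seeds in $S$, together with their neighbors. Given the sampler's whole trajectory, the seeds are independent. The conditional law of each seed depends only on the value written and the neighbors' values at that time. Thus $\mathbb E[G_S\mid\text{trajectory}]$ is bounded by $M$ and depends on at most $(\Delta+1)\log_2M$ entries of the trajectory, whose features form $A_S$.

By detailed balance, given $\mathbf X=\mathbf x$, the reversed trajectory is a Gibbs sampler started at $\mathbf x$ with the reverse update order. Generate it with fresh seeds, and take $L_2\ge C_0(\Delta+1)\log_2M$. Fix fresh seeds for which the cluster of the relevant entries has at most $L_2$ nodes. Those entries then depend on $\mathbf x$ only through an $L_2$-enlargement of $A_S$.

Now average over the fresh seeds, using the zero function when the cluster is larger. By (8), $\mathbb E[G_S\mid\mathbf X=\mathbf x]$ is uniformly within $Me^{-c_0L_2}$ of an average of functions $\psi$. Each $\psi$ is bounded by $M$ and depends only on an $L_2$-enlargement $W$ of $A_S$.

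*Step 3: conditioning on a rule.* Fix such a $\psi$ and $W$. Conditioning on $\phi_{v|_U}=1$ restricts $x_i$ to $P_i$ for $i\in U$ and leaves the other single-site laws unchanged. By (M), the Gibbs samplers of all these conditional laws can use the same seeds. Start each from its own stationary law and run $L_3\ge C_0L_2$ sweeps.

Fix seeds for which the cluster of the last updates of $W$ has at most $L_3$ nodes, and let $W'$ be its set of features. The cluster contains no initial value, so the final value of $\psi$ depends on $U$ only through $U\cap W'$. It is therefore a multilinear polynomial in $\mathbf 1_U$ whose monomials are subsets of $W'$. Averaging as before, $\mathbb E[\psi\mid\phi_{v|_U}=1]$ is within $Me^{-c_0L_3}$ of a single polynomial, for all $U\subseteq T(v)$. Its monomials are subsets of $L_3$-enlargements of $A_S$.

*The hull.* Let $\mathcal H$ consist of all subsets of all $L_3$-enlargements of the sets $A_S$, $S\in\mathcal H_0$. Summed over $S$, the errors in Steps 2 and 3 total at most $M^2(e^{-c_0L_2}+e^{-c_0L_3})$. This is at most $2\eta/3$ for suitable $L_2,L_3=O(\log(1/\epsilon))$. With (9), this shows that $\mathcal H$ is adequate. It can be listed from $\mathcal H_0$, and its size is at most $M\,2^{(\Delta+1)L_3}=\mathrm{poly}(1/\epsilon)$. □

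## 6. Learning without Queries

With ordinary examples on uniform bits, finding the best rule includes learning a noisy parity of $\log n$ bits, for which no polynomial-time algorithm is known. Kalai et al. (2009) showed that randomly perturbing the feature means makes the large low-degree Fourier coefficients discoverable. Their argument, which we reproduce in a short form, supplies the hull we need.

**Theorem 5.** *Fix $c\in(0,\frac13]$ and a conditional law of $y\in[0,1]$ given $\mathbf x\in\{0,1\}^n$. Then draw means $\pi_i$ independently and uniformly from fixed intervals of length $c$ inside $[c,1-c]$, and let the features be independent with these means. Let the conditions be $x_i=0$ and $x_i=1$, with any costs at least 1.*

*For the loss $\frac12(z-y)^2$ or $\ln(1+e^z)-yz$, problem (1) can be solved to additive accuracy $\epsilon$ from random examples alone, with at most $\lceil16B^2/\epsilon\rceil$ rules, in time $\mathrm{poly}(N,B,1/\epsilon,1/\delta)$. The success probability is at least $1-\delta$ over the means and the run.*

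*Proof.* Assumption (K) holds with $\kappa(P)=1-c$. Divide the loss and the accuracy by $B+1$. The loss is then 1-Lipschitz on $[-B,B]$, which is the only range used in the smooth case of Theorem 3.

Each gradient is the difference of a known function and $\bar y/(B+1)$, where $\bar y(\mathbf x)=\mathbb E[y\mid\mathbf x]$. Both are bounded by 1. Queries were used only to obtain (6) for $|S|\le k$, with the same $k$ and $\tau$ at every step. For the known function, we run Lemma 3 with threshold $\tau/4$, which needs no labels. By the triangle inequality, it suffices to add one small hull containing every $S$ with $|S|\le k$ and $\|\bar y_S\|_2\ge\alpha$, where $\alpha=\sqrt\tau/2$.

Let $D_S$ be the mixed derivative, in the variables of $S$, of the multilinear polynomial $\pi\mapsto\mathbb E_\pi\,\bar y$. Then $\bar y_S=D_S\prod_{i\in S}(x_i-\pi_i)$. Call $S$ *large* if $|S|\le k$ and $|D_S|\ge\alpha$. Every set we need is large. Since $\pi_i(1-\pi_i)\ge c/2$, Parseval's identity shows that at most $(2/c)^k\alpha^{-2}$ sets are large, for every $\pi$.

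Fix $U\subseteq S$ with $|S|\le k$, and condition on the means outside $S\setminus U$. This determines $D_S$. Now $D_U$ is multilinear in the remaining means, with top coefficient $D_S$. For every real $z$ we have $\mathbb E|\pi_i-z|^{-1/2}\le(8/c)^{1/2}$. If $D_S\neq0$, integrating one variable at a time gives

$$\mathbb E|D_U|^{-1/2}\le(8/c)^{k/2}\,|D_S|^{-1/2}.$$

So, given that $S$ is large, $|D_U|<t\alpha$ has probability at most $(8/c)^{k/2}\sqrt t$. Sum over $U\subseteq S$ and over $S$, using the bound on the number of large sets. The probability that this happens for some subset of some large set is at most $(8/c)^{3k/2}\alpha^{-2}\sqrt t$. We make this at most $\delta/2$ by an inverse-polynomial choice of $t$.

For an independent example $\mathbf x'$, define

$$E_U=\mathbb E\Big[y\prod_{i\in U}(x_i-x_i')\Big]=D_U\prod_{i\in U}\pi_i(1-\pi_i).$$

These numbers can be estimated from examples, and $\sum_UE_U^2\le\|\bar y\|_2^2\le1$. Outside the exceptional event, every subset $U$ of a large set has $|E_U|\ge\zeta$, where $\zeta=t\alpha(c/2)^k$. Grow a hull as in Lemma 3, with $|E_U|$ and $\zeta$ in place of $I(U)$ and $\tau$. It has at most $1+4/\zeta^2$ members and contains every large set. □

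## 7. Hardness Results

Ensemble weights may have either sign, which is why the score contains an absolute value. The counting theorem fails without it.

To see this, take $n=2^m$ uniform signs $z_i$ and $g=(\sum_iz_i-m+1)/(2n)$. A rule fixing any $m$ signs to $+1$ has correlation $\epsilon=2^{-2m-1}$, while all its proper sub-rules have nonpositive correlation. There are $(1/\epsilon)^{\Omega(\log(1/\epsilon))}$ such rules. The next theorem shows that both the absolute value and a restriction on dependence also matter computationally.

**Theorem 6.** *Unless $\mathrm{FPT}=\mathrm W[1]$, neither of the following can be approximated to additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$, even for explicitly given $g$ and with (K) holding for $b=2$:*

*(a) $\max_v\mathbb E[g\phi_v]$, for uniform bits and unit costs;*

*(b) $\max_vs(v)$, for bits drawn uniformly from a given linear code, with cost 2 per condition.*

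*Proof.* (a) We reduce from deciding whether an $n$-vertex graph has an $m$-clique, where $2\le m\le n$. Let $t=\lceil\log_2(2(m+1)^2)\rceil$. Give vertex $i$ a block of $t$ uniform signs with product $z_i$, and set

$$g=\frac1{n^2}\Big(\sum_{\text{edges }ii'}z_iz_{i'}-\binom m2+1\Big).$$

If there is an $m$-clique, fixing its blocks to $+1$ gives correlation $2^{-tm}/n^2$.

Suppose there is none. A rule fixing exactly $j$ whole blocks has probability at most $2^{-tj}$, and only edges between these blocks contribute to its conditional mean. For $j\le m$, that mean is nonpositive. For $j>m$, it is at most $j^2/n^2$, and

$$j^2\le(m+1)^{2(j-m)}\le\tfrac12\,2^{t(j-m)}.$$

So the maximum is at most $2^{-tm}/(2n^2)$. Accuracy $2^{-tm}/(5n^2)$ would therefore decide the instance in time $m^{O(m)}\mathrm{poly}(n)$.

(b) Given vectors $a_0,a_1,\dots,a_n$ over $\mathbb F_2$, it is W[1]-hard in $m$ to decide whether $a_0$ is a sum of at most $m$ of the others (Downey et al., 1999). We may assume that $a_0$ lies in their span. Let $m^*$ be the least number needed.

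For a uniform vector $\xi$, put $x_i=\langle a_i,\xi\rangle$ and $g=(-1)^{\langle a_0,\xi\rangle}$. Gaussian elimination expresses $g$ as a parity of $\mathbf x$. A satisfiable rule has correlation zero unless the vectors in its support span $a_0$. In that case its absolute correlation is $2^{-\text{rank}}$, where both the rank of those vectors and the rule's length are at least $m^*$. Hence $\max_vs(v)=4^{-m^*}$, and accuracy $4^{-m-1}$ decides whether $m^*\le m$. □

## 8. Conclusions

Under (K), with queries and with independent or weakly dependent features, the weighted 1-norm problem over the full conjunction lattice can be solved to additive accuracy $\epsilon$ in polynomial time. The reason is that every essential rule is fractionally covered by a small hull of interactions. This gives an active set whose size is bounded in advance and does not depend on the number of features.

Our guarantees concern the risk under these distributions. They do not cover arbitrary training sets or the regularizers with $\rho>1$. The exponents are large, and we have not evaluated the algorithm empirically. Reducing the exponents and weakening assumption (M) remain open.
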